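\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\edfn}{\stackrel{\triangle}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tth}{\tilde{\theta}}

\begin{document}
\title{Universal Decoding With an Erasure Option:\\ A Proof by the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that may declare erasures often has to operate without knowing the channel. For a family of discrete memoryless channels with finite alphabets, uniform random coding, and a non--negative threshold, Merhav and Feder showed that a competitive minimax decoder attains a fraction $\xi^*$ of Forney's erasure exponent on every channel of the family, while keeping Forney's gap between the two guaranteed exponents. We give a short proof of their theorem, with the same decoder and the same single--letter formula for $\xi^*$, whose treatment of vanishing denominators we make explicit. The contribution of each joint type is bounded either by its total weight or by the union bound. This produces three exponents, and the formula for $\xi^*$ shows that they cannot all be positive. No Chernoff bounds, fractional moments, or large deviations of type class enumerators are needed.
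\end{abstract}

\section{Introduction}

In systems based on retransmission or on rateless coding, the receiver repeatedly chooses between committing to a message and asking for more data. It thus acts as a decoder with an erasure option. For a known discrete memoryless channel (DMC), Forney \cite{Forney68} found the best such decoder. At rate $R$ and threshold $T\ge 0$, he guaranteed an exponent $E_1(R,T)$ for the probability of not decoding correctly, and an exponent $E_1(R,T)+T$ for the probability of undetected error.

Merhav and Feder \cite{MF06} treated the case where the channel is an unknown member $\theta$ of a family of DMC's with finite alphabets. Using the competitive minimax approach of \cite{FM02}, they constructed a decoder whose exponents, under uniform random coding, are at least $\xi^*E_1(R,T,\theta)$ and $\xi^*E_1(R,T,\theta)+T$ for all $\theta$. The fraction $\xi^*=\xi^*(R,T)$ is given by a single--letter formula. This result, Theorem~2 of \cite{MF06}, is our subject.

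What makes the decoder hard to analyze is that it compares the score of one codeword with the {\it sum} of all the other scores, each of which is itself a maximum over the family. We know of two ways in which this has been handled. In \cite{MF06}, the decision regions are relaxed by Chernoff bounds, and the family is replaced by a finite subset so that maxima and sums can be exchanged. A fractional moment of the sum is then bounded by the power--sum inequality and Jensen's inequality, and the resulting single--codeword moments are evaluated by the method of types.\footnote{Akirav and Merhav \cite{AM07} apply related techniques to decoding without erasures.} Huleihel, Weinberger and Merhav \cite{HWM14} use instead the type class enumerators of \cite{SM11}, that is, the random numbers of codewords in the various conditional type classes. Their aim is an exact expression for the best fraction, for fixed composition codes and relative to the exact known--channel exponents. Other universal erasure decoders, with guarantees of a different form, appear in \cite{CK81}, \cite{Moulin08} and \cite{EF26}.

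We show that the theorem requires no information on the distribution of this sum. The cost of the decoder is at most an average of terms $\min\{a,\sum_i b_i\}$, and we use only the two bounds
\begin{equation}
\label{two}
\min\Big\{a,\sum_i b_i\Big\}\le a,\qquad
\min\Big\{a,\sum_i b_i\Big\}\le \sum_i\min\{a,b_i\}\qquad (a,b_i\ge 0).
\end{equation}
The second is a union bound, and its expectation involves just two codewords at a time. For each pair of joint types, (\ref{two}) gives three exponents. The parameters $0\le s\le\rho\le 1$ in the formula for $\xi^*$ turn out to describe the convex combinations of these three numbers, with weights $1-\rho$, $\rho-s$ and $s$. It follows that one of the three is non--positive, and it only remains to count types. Every step listed above for \cite{MF06}, other than type counting, is thereby avoided.

The decoder and the two theorems below are due to \cite{MF06}. Our contribution is the proof of Theorem~2, and its ingredients have precedents. Applying the union bound only on part of the space goes back to Fano \cite{Fano61} and Gallager \cite{Gallager63}, and it underlies the random coding union bound of \cite{PPV10}. Types and union bounds were used in \cite{Moulin08} and \cite{WM14} for erasure decoders that compare codewords in pairs. For a known channel and i.i.d.\ codes, Tridenski and Zamir \cite{TZ17} showed that Forney's two--parameter expression coincides with the exact exponent when $T\ge 0$. Our Lemma~1 can be viewed as the easy direction of a duality of that kind, with two channels in place of one.

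Section 2 fixes the notation and recalls the facts on types that we use. Section 3 formulates the problem. Section 4 presents the decoder and its minimax property. Section 5 states and proves the main theorem. Section 6 gives an example that explains our convention on vanishing denominators, and Section 7 concludes.

\section{Notation and Preliminaries}

The input and output alphabets, $\calX$ and $\calY$, are finite, with $|\calX|\ge 2$. Boldface letters stand for $n$--vectors, and capitals for random variables. For a distribution $P$ on $\calX\times\calY$, we write $P_x$ and $P_y$ for its marginals, $P_{x|y}$ for the conditional distribution, $\bE_P$ for expectation, and $H_P$ for entropy in nats. We also set
\[
J(P)\edfn\ln|\calX|-H_P(X|Y).
\]
Let $Q$ be the uniform distribution on $\calX^n$, and let $\calT(P)$ be the set of pairs $(\bx,\by)$ whose joint type (empirical distribution) is $P$. We use three elementary facts \cite{CK81}. There are at most
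\[
L_n\edfn(n+1)^{|\calX|\cdot|\calY|-1}
\]
joint types. At most $e^{nH_P(Y)}$ vectors $\by$ have type $P_y$. For each such $\by$, at most $e^{nH_P(X|Y)}$ vectors $\bx$ satisfy $(\bx,\by)\in\calT(P)$. Consequently,
\begin{equation}
\label{count}
\sum_{\bx:\,(\bx,\by)\in\calT(P)}Q(\bx)\le e^{-nJ(P)},\qquad
\sum_{(\bx,\by)\in\calT(P)}Q(\bx)\le e^{n[H_P(Y)-J(P)]}.
\end{equation}

Fix $R\ge 0$ and $T\ge 0$. A code $\calC=\{\bx_1,\ldots,\bx_M\}$ has $M=\lceil e^{nR}\rceil$ equiprobable codewords in $\calX^n$. A decoder $\calR$ partitions $\calY^n$ into decision regions $\calR_1,\ldots,\calR_M$ and an erasure region $\calR_0$. Let $\calE_1$ be the event that the transmitted message is not the decoder's output, and let $\calE_2$ be the event that a wrong message is output. On a DMC $P_\theta(\by|\bx)=\prod_{i=1}^nP_\theta(y_i|x_i)$,
\[
\mathrm{Pr}_\theta\{\calE_1\}=\frac1M\sum_{m=1}^M\sum_{\by\notin\calR_m}P_\theta(\by|\bx_m),\qquad
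\mathrm{Pr}_\theta\{\calE_2\}=\frac1M\sum_{m=1}^M\sum_{\by\in\calR_m}\sum_{m'\ne m}P_\theta(\by|\bx_{m'}).
\]
Forney's exponent, which we abbreviate as $E_1(\theta)=E_1(R,T,\theta)$, is
\[
E_1(\theta)=\sup_{0\le s\le\rho\le 1}\ \sup_{q}\left\{-\ln\sum_{x,y}q(x)P_\theta^{1-s}(y|x)\Big[\sum_{x'}q(x')P_\theta^{s/\rho}(y|x')\Big]^{\rho}-\rho R-sT\right\},
\]
where $q$ ranges over the distributions on $\calX$, and the bracketed factor is $1$ when $\rho=0$. Our proofs use only the bounds $0\le E_1(\theta)\le\ln|\calX|$. For the lower bound, take $s=\rho=0$. For the upper bound, keep only the term $x'=x$, which leaves $\sum_xq^{1+\rho}(x)\ge 1/|\calX|$ inside the logarithm.

\section{Unknown Channel -- Problem Formulation}

Let $\{P_\theta,\ \theta\in\Theta\}$ be any non--empty family of DMC's from $\calX$ to $\calY$. No compactness is assumed, and transition probabilities may vanish. Following \cite{MF06}, the two probabilities are combined into
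\[
\Gamma_\theta(\calC,\calR)\edfn\mathrm{Pr}_\theta\{\calE_2\}+e^{-nT}\mathrm{Pr}_\theta\{\calE_1\}.
\]
For a given $\xi$, this is compared with the target $e^{-n[\xi E_1(\theta)+T]}$ in the worst case over the family:
\[
K_n(\calC,\calR)\edfn\sup_{\theta\in\Theta}e^{n[\xi E_1(\theta)+T]}\,\Gamma_\theta(\calC,\calR),\qquad
K_n(\calC)\edfn\min_{\calR}K_n(\calC,\calR).
\]
Let $\bar{K}_n\edfn\bE\{K_n(\calC)\}$ be the average over a random code. The problem is to find values of $\xi$ for which $\bar{K}_n$ does not grow exponentially, along with a decoder that attains this without knowing $\theta$.

\section{The Universal Erasure Decoder}

Define
\[
f_\theta(\bx,\by)\edfn e^{n[\xi E_1(\theta)+T]}P_\theta(\by|\bx),\qquad
f(\bx,\by)\edfn\sup_{\theta\in\Theta}f_\theta(\bx,\by).
\]
The decoder $\hat{\calR}$ of \cite{MF06} has the decision regions
\[
\hat{\calR}_m=\Big\{\by:\ e^{-nT}f(\bx_m,\by)\ge\sum_{m'\ne m}f(\bx_{m'},\by)\Big\},\qquad m=1,\ldots,M,
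\]
and it erases elsewhere.\footnote{Since $T\ge 0$, a vector $\by$ can satisfy two of these inequalities only if both are equalities. It is then assigned to just one of the regions, and the choice has no effect on what follows.}

For each $m$ and $\by$, a decoder contributes to $\Gamma_\theta$ through the competing codewords if $\by\in\calR_m$, and through $\bx_m$ otherwise. When every $f_\theta$ is replaced by $f$, the rule $\hat{\calR}$ always selects the smaller of these two costs. Hence, for every code,
\begin{equation}
\label{basic}
K_n(\calC,\hat{\calR})\le S(\calC)\edfn\frac1M\sum_{m=1}^M\sum_{\by\in\calY^n}
\min\Big\{e^{-nT}f(\bx_m,\by),\ \sum_{m'\ne m}f(\bx_{m'},\by)\Big\}.
\end{equation}

\begin{theorem}
For every $\xi$ and every code $\calC$, $K_n(\calC,\hat{\calR})\le L_nK_n(\calC)$.
\end{theorem}

\noindent
{\it Comment:} The proof of Theorem 2 uses only (\ref{basic}). We include Theorem 1 for completeness, and its proof is essentially that of \cite{MF06}.

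\medskip\noindent
{\it Proof.} The functions $f_\theta$ and $f$ are constant on each $\calT(P)$; call their values $f_\theta(P)$ and $f(P)$. Fix any decoder $\calR$. Grouping terms by joint type gives $K_n(\calC,\calR)=\sup_\theta\sum_Pc_Pf_\theta(P)$, with coefficients $c_P\ge 0$ that do not depend on $\theta$. In particular, $c_Pf(P)\le K_n(\calC,\calR)$ for each $P$. The sum $\sum_Pc_Pf(P)$ contains one of the two costs in (\ref{basic}) for each $m$ and $\by$, and so
\[
K_n(\calC,\hat{\calR})\le S(\calC)\le\sum_Pc_Pf(P)\le L_nK_n(\calC,\calR).
\]
Minimizing over $\calR$ proves Theorem 1. \hfill$\Box$

\section{Performance}

We first recall the formula of \cite{MF06}. For $\lambda\ge 0$, $\theta,\tth\in\Theta$ and $0\le s\le\rho\le 1$, let
\begin{align*}
F(P_y,\lambda,\theta)&\edfn\inf_{P_{x|y}}\big[J(P)-\lambda\bE_P\ln P_\theta(Y|X)\big],\\
E(\theta,\tth,s,\rho)&\edfn\inf_{P_y}\big[F(P_y,1-s,\theta)+\rho F(P_y,s/\rho,\tth)-H_P(Y)\big],
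\end{align*}
where a term with coefficient zero is taken to be zero. Then
\begin{equation}
\label{xis}
\xi^*(R,T)\edfn\inf_{\theta,\tth}\ \sup_{0\le s\le\rho\le 1}
\frac{E(\theta,\tth,s,\rho)-\rho R-sT}{(1-s)E_1(\theta)+sE_1(\tth)}.
\end{equation}
Denote the numerator by $N$ and the denominator by $D$. As in \cite{MF06}, the quotient is assigned the value $1$ when $D=0$. We add the proviso that points with $D=0$ and $N<0$ are left out of the supremum. This is implicit in \cite{MF06}, where (\ref{xis}) is obtained by solving the inequality $\xi D\le N$ for $\xi$. Section 6 shows that the theorem would be false without it.

\begin{theorem}
Let $R,T\ge 0$, and let $\{P_\theta\}$ be any family of DMC's with finite alphabets $\calX$ and $\calY$. Let the codewords be uniformly distributed over $\calX^n$ and independent (pairwise independence suffices). Then, for every $\xi\le\xi^*(R,T)$, including $\xi=\xi^*(R,T)$, and for every $n$:
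\begin{enumerate}
\item $\bar{K}_n\le\bE\{K_n(\calC,\hat{\calR})\}\le L_n^2$. In particular, $\limsup_{n\to\infty}\frac1n\ln\bar{K}_n\le 0$.
\item For every $\theta\in\Theta$, the decoder $\hat{\calR}$ satisfies
\[
\bE\,\mathrm{Pr}_\theta\{\calE_1\}\le L_n^2\,e^{-n\xi E_1(\theta)},\qquad
\bE\,\mathrm{Pr}_\theta\{\calE_2\}\le L_n^2\,e^{-n[\xi E_1(\theta)+T]}.
\]
\end{enumerate}
\end{theorem}

For the proof, let
\[
G(P)\edfn\sup_{\theta\in\Theta}\big[\xi E_1(\theta)+\bE_P\ln P_\theta(Y|X)\big]\in[-\infty,\infty),
\]
so that $f=e^{n[G(P)+T]}$ on $\calT(P)$. With two distributions $P$ and $\tP$ that have the same $\calY$--marginal, we associate the three exponents
\begin{align*}
A_1&\edfn H_P(Y)-J(P)+G(P),\\
A_2&\edfn H_P(Y)-J(P)+G(P)+R-J(\tP),\\
A_3&\edfn H_P(Y)-J(P)+G(\tP)+T+R-J(\tP).
\end{align*}
Here $P$ will be the joint type of $\by$ with the codeword under test, and $\tP$ its joint type with a competitor. Note that $A_1$ does not depend on $\tP$.

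\begin{lemma}
If $\xi\le\xi^*(R,T)$, then $\min\{A_1,A_2,A_3\}\le 0$ for all $P$ and $\tP$ with $P_y=\tP_y$.
\end{lemma}

\noindent
{\it Proof.} Suppose that all three exceed some $\delta>0$. They still do so when the suprema $G(P)$ and $G(\tP)$ are replaced by their values at suitable points $\theta$ and $\tth$, respectively. Now average the three with the weights $1-\rho$, $\rho-s$ and $s$. For all $0\le s\le\rho\le 1$, this gives
\begin{align*}
\delta&<\xi D+\rho R+sT-\Big\{\big[J(P)-(1-s)\bE_P\ln P_\theta(Y|X)\big]\\
&\hspace{4.2cm}+\big[\rho J(\tP)-s\bE_{\tP}\ln P_{\tth}(Y|X)\big]-H_P(Y)\Big\}\\
&\le\xi D-N,
\end{align*}
because the expression in braces is at least $E(\theta,\tth,s,\rho)$, by the definitions of $F$ and $E$. Thus $N<0$ wherever $D=0$, and $N/D<\xi-\delta/\ln|\calX|$ wherever $D>0$. By (\ref{xis}), $\xi^*(R,T)<\xi$, which is a contradiction. \hfill$\Box$

\medskip\noindent
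{\it Proof of Theorem 2.} Take the expectation of the $m$-th term of (\ref{basic}), and split it according to the joint type of $(\bX_m,\by)$. The result is $\sum_PW(P)$, where
\[
W(P)\edfn\sum_{(\bx,\by)\in\calT(P)}Q(\bx)\,
\bE\bigg\{\min\Big\{e^{nG(P)},\ \sum_{m'\ne m}f(\bX_{m'},\by)\Big\}\ \bigg|\ \bX_m=\bx\bigg\}.
\]
We claim that $W(P)\le L_n$ for every joint type $P$.

If $A_1\le 0$, the first bound in (\ref{two}) and the second in (\ref{count}) give $W(P)\le e^{nA_1}\le 1$.

If $A_1>0$, we use the second bound in (\ref{two}). There are at most $e^{nR}$ competitors. By (\ref{count}), each has joint type $\tP$ with $\by$ with probability at most $e^{-nJ(\tP)}$, and this requires $\tP_y=P_y$. Therefore,
\begin{align*}
W(P)&\le e^{n[H_P(Y)-J(P)]}\sum_{\tP:\,\tP_y=P_y}e^{n[R-J(\tP)]}\min\big\{e^{nG(P)},\,e^{n[G(\tP)+T]}\big\}\\
&=\sum_{\tP:\,\tP_y=P_y}e^{n\min\{A_2,A_3\}}\ \le\ L_n,
\end{align*}
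since, by Lemma 1, every term of the last sum is at most $1$.

Summing over $P$ and averaging over $m$, we obtain $\bE\{K_n(\calC,\hat{\calR})\}\le L_n^2$, which proves part 1. It follows that $\bE\{\Gamma_\theta(\calC,\hat{\calR})\}\le L_n^2e^{-n[\xi E_1(\theta)+T]}$ for every $\theta$. Each of the two terms of $\Gamma_\theta$ obeys this bound, which proves part 2. \hfill$\Box$

\medskip
Three comments are in order.

First, the shorter route also gives a smaller polynomial factor. In place of $L_n^2$, the proof in \cite{MF06} gives $2L_n^3(n+1)^{3|\calY|(|\calX|-1)}$.

Second, the particular form of $J$ was used only in (\ref{count}). Suppose that the codewords are pairwise independent with some other common distribution. Suppose also that the first inequality in (\ref{count}) holds with right--hand side $c_ne^{-nJ(P)}$, where $c_n\ge 1$ and $J$ takes values in $[0,\infty]$. The second inequality then holds with the same factor $c_n$. If $F$ and $\xi^*$ are defined through this $J$, the same proof gives Theorem 2 with $c_n^2L_n^2$ in place of $L_n^2$, so the exponents are retained whenever $c_n$ is sub--exponential. For an i.i.d.\ distribution $q$, one may take $c_n=1$ and $J(P)=-\bE_P\ln q(X)-H_P(X|Y)$. For a distribution that is uniform within types, and gives each type $P_x$ probability at most $e^{-n[\Delta(P_x)-\epsilon_n]}$ with $\Delta\ge 0$ and $\epsilon_n\ge 0$, one may take $c_n=(n+1)^{|\calX|}e^{n\epsilon_n}$ and $J(P)=H_P(X)-H_P(X|Y)+\Delta(P_x)$. This covers the other ensembles mentioned in \cite{MF06}, including fixed composition codes.

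Third, \cite{MF06} also considers a threshold $T_\theta\ge 0$ that depends on the channel, which we take to be bounded. In that case $E_1(\theta)$ means $E_1(R,T_\theta,\theta)$, and $T_\theta$ replaces $T$ in $\Gamma_\theta$ and in its target. The decoder still scores the codeword under test by $e^{nG(P)}$, but it scores a competitor by $e^{nG'(\tP)}$, where
\[
G'(\tP)\edfn\sup_{\theta\in\Theta}\big[\xi E_1(\theta)+T_\theta+\bE_{\tP}\ln P_\theta(Y|X)\big].
\]
Writing $G'(\tP)$ for $G(\tP)+T$ throughout the proof gives Theorem 2 for this decoder, with $sT_{\tth}$ in place of $sT$ in (\ref{xis}).

\section{Example -- the Binary Symmetric Channel}

This example shows that the proviso following (\ref{xis}) is necessary. Let $\theta$ be the crossover probability of a binary symmetric channel, let $\Theta=\{0,1/2\}$, and assume that $0<R<\ln 2<R+T$. Then $E_1(0)=\ln 2-R$ and $E_1(1/2)=0$.

Suppose that every point with $D=0$ were assigned the value $1$, whatever the sign of $N$. Each pair $(\theta,\tth)$ containing $1/2$ has such a point. For the pair $(0,0)$, we have $D=\ln 2-R$ and $N=\rho(\ln 2-R)-sT$ when $0<s<\rho$, so the quotient approaches $1$ as $s\to 0$ with $\rho=1$. We would therefore obtain $\xi^*(R,T)\ge 1$.

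However, no positive $\xi$ is achievable here. Take any code and any decoder. If fewer than $M/2$ decision regions are non--empty, then $\mathrm{Pr}_0\{\calE_1\}\ge 1/2$. Otherwise, $\mathrm{Pr}_{1/2}\{\calE_2\}\ge(M-1)2^{-n-1}$. Hence
\[
K_n(\calC)\ge\tfrac12\min\big\{e^{n\xi(\ln 2-R)},\ (M-1)e^{n(T-\ln 2)}\big\},
\]
which grows exponentially for every $\xi>0$.

With the proviso, (\ref{xis}) agrees with this conclusion. For the pair $(0,1/2)$, we have $N\le s(\ln 2-R-T)$. The only point with $D=0$, namely $s=\rho=1$, is left out, and all the other quotients are non--positive.

\section{Conclusion}

We have proved the Merhav--Feder theorem, for families of finite--alphabet DMC's and uniform random coding, from the union bound, elementary type counting, and the fact that the least of three numbers does not exceed any weighted average of them. The parameters $s$ and $\rho$ play no part in the probabilistic estimate. They enter only at the single--letter level, as the weights in this average. Whether $\xi^*(R,T)$ is the largest achievable fraction is a separate question, which we have not addressed; see \cite{HWM14}.

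\end{document}
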